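# Finite-resolution bounds for $p$-leaders of wavelet cascades: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet $p$-leaders are sums over infinitely many scales, and truncating these sums distorts their moments. Leonarduzzi, Wendt, Abry, Jaffard and Melot bounded this distortion for multiplicative random wavelet series at orders $q=np$, with $n$ a positive integer, using independence and two nested multinomial expansions. We obtain the same bounds from one application of Jensen's inequality and one of Minkowski's. The argument requires only that the moments of orders $p$ and $q$ of the coefficients be finite and follow exact power laws across scales. It allows arbitrary dependence and covers every real $q\ge p$. For $0<q<p$ the two bounds are exchanged, which corrects the extension originally stated for this range. For random wavelet cascades with the same finite moments, we deduce sharper bounds, and we give a corrected formula at order $2p$.

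## I. Introduction

*Multifractal analysis and $p$-leaders.* The $p$-leader multifractal formalism [2], [3] describes the local $L^p$ regularity of a signal through the decay, across scales, of the moments of its $p$-leaders. Each $p$-leader gathers the wavelet coefficients found near one dyadic interval, at the scale of that interval and at all finer ones.

*Finite-resolution effect.* A sampled signal has a finest scale, so the number of terms in a computed $p$-leader depends on the scale of analysis. Leonarduzzi, Wendt, Abry, Jaffard and Melot [1] compensate for this with an explicit geometric sum, first identified on deterministic cascades in [3]. Their main theoretical result [1, Prop. 3] bounds the remaining discrepancy from both sides, for multiplicative random wavelet series and all orders $q=np$ with $n$ a positive integer.

*Earlier proof.* In [1, App. D], the lower bound comes from Jensen's inequality. For the upper bound, the $n$-th power is expanded over scales by the multinomial theorem and factorized by independence. Each factor is then expanded over positions and factorized again. The resulting exponents are compared through the concavity of the scaling function, and both expansions are resummed. Noninteger orders are treated separately, by a polynomial interpolation whose error is neglected [1, App. E]. We know of no other proof of these bounds.

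*Related work.* Scaling exponents of leaders and of wavelet coefficients are classically compared through embeddings of function spaces, cf. [4]. Esser, Lambert and Vedel [5] determine the almost sure $p$-spectrum and $p$-scaling function of random wavelet series. Those results concern the limit of fine scales rather than a fixed resolution. The tools used below are standard. Minkowski's inequality and its reversed form can be found in [6], and the former is commonly used to bound sums over the generations of a weighted tree, cf. e.g. [7]. Splitting a cascade at its first generation goes back to Mandelbrot and to Kahane and Peyrière [8].

*Goals, contributions and outline.* Our observation is that the upper bound of [1] is exactly a triangle inequality. The $p$-th power of a $p$-leader is a sum $Y=\sum_\mu X_\mu$ of positive random variables, and the two bounds of [1] are the two ends of

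$$
\sum_\mu\|X_\mu\|_1\le\|Y\|_n\le\sum_\mu\|X_\mu\|_n .
$$

We keep the Jensen step of [1]. The expansions, the independence, the concavity of the scaling function and the interpolation are no longer needed.

Section II fixes notation, and Section III states the bounds. Section IV treats the three models of [1] and indicates where the statements given there need correction. Proofs are in the Appendix, and the first paragraph of Appendix A contains the whole argument for [1, Prop. 3]. The conjecture of [1] on general processes is not addressed.

## II. Wavelet $p$-leaders at finite resolution

### A. Wavelet $p$-leaders

Fix $p>0$ and a finest scale $\bar j\ge0$. For $0\le j\le\bar j$, let $\Lambda_j$ be the set of the $2^{dj}$ dyadic cubes of side $2^{-j}$ in $[0,1)^d$. Each cube $\lambda$ carries wavelet coefficients $e^{(i)}_\lambda$, $1\le i\le 2^d-1$. As in [1, Sec. IV], we use restricted $p$-leaders. At finite resolution they are given, for $\lambda\in\Lambda_j$, by

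$$
\bigl(\breve\ell^{(p)}_\lambda\bigr)^p=\sum_{l=0}^{\bar j-j}2^{-dl}\sum_{\substack{\mu\in\Lambda_{j+l}\\ \mu\subset\lambda}}\ \sum_i\bigl|e^{(i)}_\mu\bigr|^p. \tag{1}
$$

Except in Section IV-A and Appendix B, we take $d=1$ and drop the index $i$.

### B. Structure functions

The structure functions of the $p$-leaders and of the coefficients are

$$
S_{\breve\ell^{(p)}}(q,j)=2^{-dj}\sum_{\lambda\in\Lambda_j}\mathbb E\bigl[(\breve\ell^{(p)}_\lambda)^q\bigr],
\qquad
S_e(q,j)=2^{-dj}\sum_{\lambda\in\Lambda_j}\sum_i\mathbb E\bigl[|e^{(i)}_\lambda|^q\bigr]. \tag{2}
$$

For random models they are thus taken in expectation, as in [1, App. D and F].

### C. Correction term

For $s\in\mathbb R$, set

$$
\gamma(j,s)=\sum_{l=0}^{\bar j-j}2^{-ls}, \tag{3}
$$

which equals $(1-2^{-(\bar j-j+1)s})/(1-2^{-s})$ when $s\ne0$. In all the models below, $S_e(q,j)$ is proportional to $2^{-j\eta(q)}$, and $\eta$ is called the wavelet scaling function. The correction of [1] divides $S_{\breve\ell^{(p)}}(np,j)$ by $\gamma^n(j,\eta(p))$. The remaining discrepancy is the ratio

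$$
R(n,p,j)=\frac{S_{\breve\ell^{(p)}}(np,j)}{S_e(np,j)\,\gamma^n(j,\eta(p))}. \tag{4}
$$

The correction restores the scaling of $S_e$ exactly when $R$ does not depend on $j$.

## III. Finite-resolution bounds

The bounds of [1] are

$$
b_S(n,p,j)=2^{-j(n\eta(p)-\eta(np))},
\qquad
B_S(n,p,j)=\frac{\gamma^n(j,\eta(np)/n)}{\gamma^n(j,\eta(p))}. \tag{5}
$$

Our main result derives them from two moments of each coefficient.

**Proposition 1.** *Let $d=1$, $p>0$ and $n\in\mathbb R\setminus\{0\}$. Let the $e_\lambda$ be positive random variables with any joint law. Assume that there are real numbers $\eta(p)$ and $\eta(np)$ such that*

$$
\mathbb E[e_\lambda^q]=2^{-j\eta(q)}
\qquad\text{for } q\in\{p,np\},\quad 0\le j\le\bar j,\quad \lambda\in\Lambda_j. \tag{6}
$$

*Then, at every scale $0\le j\le\bar j$,*

$$
b_S(n,p,j)\le R(n,p,j)\le B_S(n,p,j)\qquad\text{if } n\ge1\text{ or } n<0, \tag{7}
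$$

$$
B_S(n,p,j)\le R(n,p,j)\le b_S(n,p,j)\qquad\text{if } 0<n\le1. \tag{8}
$$

The proof is in Appendix A.

*Remark 1.* At $n=1$ both bounds equal $1$. Under (6), the correction is therefore exact at order $q=p$, whatever the dependence between coefficients.

*Remark 2.* The proof also applies to unrestricted $p$-leaders, for which the sum (1) runs over $\lambda$ and its two neighbours (periodically, and with multiplicity). Each scale then contributes three times as many terms, so both bounds are multiplied by $3^n$.

## IV. Results for wavelet cascades

### A. Deterministic Binomial Wavelet Cascade (DBWC)

*1) Construction.* Let $d=2$, and fix $w_0,\dots,w_3>0$ and $\alpha\in\mathbb R^3\setminus\{0\}$. Give the unit square the value $1$, and give the four children of a square with value $u_\lambda$ the values $w_0u_\lambda,\dots,w_3u_\lambda$. The coefficients are $e^{(i)}_\lambda=\alpha_iu_\lambda$. Write

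$$
\eta(q)=2-\log_2(w_0^q+\dots+w_3^q),
\qquad
|\alpha|_q=\Bigl(\sum_i|\alpha_i|^q\Bigr)^{1/q}.
$$

*2) $p$-leader analysis.* For this model the correction is exact up to a constant.

**Proposition 2.** *For a DBWC, all $p,q>0$ and $0\le j\le \bar j$,*

$$
S_{\breve\ell^{(p)}}(q,j)=\Bigl(\frac{|\alpha|_p}{|\alpha|_q}\Bigr)^{q}S_e(q,j)\,\gamma^{q/p}(j,\eta(p)). \tag{9}
$$

This is [1, Prop. 2] with its prefactor, printed there as $|\alpha|_p$, corrected. The change does not affect scaling. The computation is essentially that of [1], [3], and is included in Appendix B for completeness.

### B. Multiplicative Random Wavelet Series (MRWS)

*1) Construction.* Let $W$ be a positive random variable. An MRWS [1] is a random wavelet series [9] with independent coefficients, in which each coefficient at scale $j$ has the law of a product of $j$ independent copies of $W$. The coefficient at scale $0$ is $1$. Put $\eta(q)=-\log_2\mathbb E[W^q]$.

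*2) $p$-leader analysis.* For $\lambda\in\Lambda_j$ we have $\mathbb E[e_\lambda^q]=\mathbb E[W^q]^j$, which is (6). Part (i) below is thus a special case of Proposition 1.

**Consequence 1.** *Consider an MRWS and a real $n\ne0$ such that $\mathbb E[W^p]$ and $\mathbb E[W^{np}]$ are finite.*

*(i) The bounds (7) and (8) hold in their respective ranges of $n$.*

*(ii) If $0<n<1$, $\bar j\ge1$ and $W$ is not almost surely constant, then $B_S<b_S$ at every scale.*

Part (ii) is proved in Appendix C.

*3) Remarks.* For positive integers $n$, part (i) is [1, Prop. 3], with identical bounds. The moment assumption says only that $\eta(p)$ and $\eta(np)$, which appear in those bounds, are finite.

In [1, Consequence 1], the inequalities $b_S\le R\le B_S$ are asserted for all real $n>0$ under a smoothness assumption. Part (i) proves them for $n\ge1$ without that assumption. Part (ii) shows that they cannot hold for $0<n<1$ outside degenerate cases, and (8) is the correct statement in this range.

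### C. Random Wavelet Cascades (RWC)

*1) Construction.* In an RWC [10], the coefficient at scale $0$ is $1$. Every other coefficient is that of its parent times a new, independent copy of $W>0$. Each coefficient has the same law as in an MRWS, and $\eta$ is the same.

*2) $p$-leader analysis.* Because of the correlations between coefficients, [1] treats only $q=p$ and $q=2p$. Proposition 1 is unaffected by correlations, and the self-similarity of the cascade allows $b_S$ to be replaced by $1$.

**Proposition 3.** *Consider an RWC and a real $n\ne0$ such that $\mathbb E[W^p]$ and $\mathbb E[W^{np}]$ are finite. If $n\ge1$ or $n<0$, then for $0\le j\le\bar j$,*

$$
1\le R(n,p,j)\le B_S(n,p,j). \tag{10}
$$

*If $0<n\le1$, both inequalities are reversed.*

**Proposition 4.** *For an RWC with $\mathbb E[W^{2p}]<\infty$, and $0\le j\le\bar j$,*

$$
R(2,p,j)=1+\frac{\operatorname{Var}(W^p)}{2}\sum_{l=1}^{\bar j-j}2^{-(l-1)(1+\eta(2p))}\,\frac{\gamma^2(j+l,\eta(p))}{\gamma^2(j,\eta(p))}. \tag{11}
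$$

Both are proved in Appendix D.

*3) Remarks.* The case $n=1$ of Proposition 3 is [1, Prop. 4]. Formula (11) replaces the expression $f(j,p)$ given for the same ratio in [1, Prop. 5]. That expression cannot be correct as printed. At $j=\bar j$ it equals $-2^{\eta(2p)-\eta(p)}$, whereas leaders and coefficients coincide at this scale, so that $R=1$. Our proof uses a one-step recursion for the variance in place of the enumeration of common ancestors in [1, App. F].

## V. Conclusions

The finite-resolution bounds of [1] are Jensen's and Minkowski's inequalities, applied to the sum that defines a $p$-leader. They hold for expected structure functions as soon as the coefficients satisfy the two moment identities (6). Their direction is determined by the convexity or concavity of $x\mapsto x^{q/p}$. Independent series and correlated cascades, at integer and noninteger orders, are thereby covered by one argument.

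## Appendix

### A. Proof of Proposition 1

For a positive random variable $X$ and $r\ne0$, write $\|X\|_r=\mathbb E[X^r]^{1/r}$.

*Orders $n\ge1$.* Fix $\lambda\in\Lambda_j$. By (1), $Y:=(\breve\ell^{(p)}_\lambda)^p$ is the sum of the variables $X_\mu=2^{-l}e_\mu^p$, where $0\le l\le\bar j-j$ and $\mu$ runs over the $2^l$ dyadic subintervals of $\lambda$ at scale $j+l$. For $r\in\{1,n\}$, assumption (6) gives

$$
G_r:=\sum_\mu\|X_\mu\|_r=\sum_{l=0}^{\bar j-j}2^{-(j+l)\eta(rp)/r}=2^{-j\eta(rp)/r}\,\gamma\bigl(j,\eta(rp)/r\bigr). \tag{12}
$$

By Jensen's and Minkowski's inequalities, $G_1=\|Y\|_1\le\|Y\|_n\le G_n$, that is,

$$
G_1^n\le\mathbb E[Y^n]\le G_n^n. \tag{13}
$$

Average over $\lambda\in\Lambda_j$ and divide by $S_e(np,j)\gamma^n(j,\eta(p))=2^{-j\eta(np)}\gamma^n(j,\eta(p))$. The three terms of (13) become $b_S$, $R$ and $B_S$, which proves (7).

*Orders $n<1$.* Identity (12) still holds, and we repeat the usual convexity proof of Minkowski's inequality. Put $t_\mu=\|X_\mu\|_n/G_n$ and $U_\mu=X_\mu/\|X_\mu\|_n$. Then

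$$
\sum_\mu t_\mu=1,\qquad \mathbb E[U_\mu^n]=1,\qquad Y=G_n\sum_\mu t_\mu U_\mu .
$$

If $n<0$, the function $x\mapsto x^n$ is convex on $(0,\infty)$, so

$$
G_1^n=\mathbb E[Y]^n\le\mathbb E[Y^n]\le G_n^n\sum_\mu t_\mu\,\mathbb E[U_\mu^n]=G_n^n .
$$

This is (13) again. If $0<n<1$, the function is concave and both inequalities are reversed. The same averaging and division give (7) and (8), respectively. For $n=1$, (7) and (8) coincide. ∎

### B. Proof of Proposition 2

The mean of $u_\mu^q$ over the four children $\mu$ of $\lambda$ is $2^{-\eta(q)}u_\lambda^q$. By iteration, its mean over the $4^l$ descendants $l$ scales below $\lambda$ is $2^{-l\eta(q)}u_\lambda^q$. Used with exponent $p$ in (1), this gives

$$
\breve\ell^{(p)}_\lambda=|\alpha|_p\,u_\lambda\,\gamma^{1/p}(j,\eta(p)),\qquad \lambda\in\Lambda_j .
$$

Used at the unit square, it shows that $u_\lambda^q$ has mean $2^{-j\eta(q)}$ over $\Lambda_j$. Hence

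$$
S_{\breve\ell^{(p)}}(q,j)=|\alpha|_p^q\,2^{-j\eta(q)}\gamma^{q/p}(j,\eta(p)),
\qquad
S_e(q,j)=|\alpha|_q^q\,2^{-j\eta(q)},
$$

and (9) follows. ∎

### C. Proof of Consequence 1(ii)

Let $a=\|W^p\|_1=2^{-\eta(p)}$ and $c=\|W^p\|_n=2^{-\eta(np)/n}$. Since $x\mapsto x^n$ is strictly concave and $W$ is not constant, $c<a$. Therefore

$$
B_S=\left(\frac{\sum_{l=0}^{\bar j-j}c^l}{\sum_{l=0}^{\bar j-j}a^l}\right)^{n}\le1\le\Bigl(\frac ac\Bigr)^{jn}=b_S .
$$

The first inequality is strict if $j<\bar j$, and the second is strict if $j>0$. As $\bar j\ge1$, at least one of these holds. ∎

### D. Proof of Propositions 3 and 4

Let $Z_m$ be the $p$-th power of the $p$-leader of $[0,1)$ in an RWC with finest scale $m$. Take $m=\bar j-j$ and $\lambda\in\Lambda_j$. The ratios $e_\mu/e_\lambda$, $\mu\subset\lambda$, form an RWC with finest scale $m$ that is independent of $e_\lambda$. Thus $(\breve\ell^{(p)}_\lambda)^p$ is the product of $e_\lambda^p$ and an independent copy of $Z_m$, and

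$$
R(n,p,j)=\frac{\mathbb E[Z_m^n]}{g_m^n},
\qquad
g_m:=\mathbb E[Z_m]=\sum_{l=0}^m2^{-l\eta(p)}. \tag{14}
$$

*Bounds.* By (14) and (5), both $R$ and $B_S$ depend on $j$ and $\bar j$ only through $m$. We may therefore apply Proposition 1 at scale $0$, with finest scale $m$. There $b_S=1$, which proves Proposition 3.

*Order $2p$.* We have $Z_0=1$. For $m\ge1$, splitting at the first generation gives

$$
Z_m=1+\tfrac12\bigl(W_1^pZ'+W_2^pZ''\bigr),
$$

where $W_1,W_2$ are copies of $W$, $Z',Z''$ are copies of $Z_{m-1}$, and all four are independent. Hence $v_m=\operatorname{Var}(Z_m)$ satisfies $v_0=0$ and

$$
v_m=\tfrac12\operatorname{Var}(W_1^pZ')=\tfrac12\mathbb E[W^{2p}]\,v_{m-1}+\tfrac12\operatorname{Var}(W^p)\,g_{m-1}^2 .
$$

Since $\tfrac12\mathbb E[W^{2p}]=2^{-(1+\eta(2p))}$, iteration yields

$$
v_m=\frac{\operatorname{Var}(W^p)}2\sum_{l=1}^m2^{-(l-1)(1+\eta(2p))}g_{m-l}^2 .
$$

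Finally, $R(2,p,j)=1+v_m/g_m^2$ by (14), and $g_{m-l}=\gamma(j+l,\eta(p))$. This proves (11). ∎
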